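# HOW THICK A PSEUDO-CUBE CAN BE WITHOUT BEING EVEN: THE RECIPROCAL-SUM CRITERION, AND THE LEAST PARITY DIMENSION TO WITHIN ONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A pseudo-cube on $d$ coordinates is a finite nonempty table whose coordinate-deletion fibres all have at least two points. It is *even* if some nonzero $\mathbb F_2$-weighting of its points sums to zero on every fibre. A recent paper shows by counting equations that every pseudo-cube on two coordinates is even, as is every pseudo-cube on three coordinates whose fibres all have at least three points. It also exhibits a pseudo-cube on three coordinates that is not even.

We determine how far this positive result extends when the label set is unrestricted. Require the fibres in direction $x$ to have at least $t_x\ge2$ points, and put $w=\sum_x1/t_x$. We prove that *these requirements force evenness if and only if $w\le1$*. More generally, the least parity dimension of such a pseudo-cube is $d+1-\lceil w\rceil$ or $d+2-\lceil w\rceil$. It is the first of these when all $t_x$ are equal, when $d\le6$, when $w\le2$, and when $\lceil w\rceil-w\le\frac12$. In particular, the least parity dimension of a class of list DS dimension $d\ge 1$, at list size $\ell$, is exactly $d+1-\lceil d/(\ell+1)\rceil$. The examples use finite but very large label sets.

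## 1. Introduction

**Fibres and certificates.** Let $D$ be a set of $d\ge1$ coordinates and let $V\subseteq\mathcal Y^D$ be finite and nonempty. An *$x$-fibre* of $V$ is a maximal set of its points that agree off the coordinate $x$. When no fibre is a singleton, $V$ is a *pseudo-cube*. Pseudo-cubes define the DS dimension [3], which characterises multiclass learnability [1].

An *even certificate* for $V$ is a nonzero vector in $\mathbb F_2^V$ with sum zero on every fibre. Li's *parity dimension* $\mathrm{ParDim}(V)$ is the largest number of coordinates on which the trace of $V$ has such a certificate. It bounds one-inclusion density and does not increase under autoregressive rollout [7].

A *profile* is a list $t=(t_x)_{x\in D}$ of integers $t_x\ge2$. Call $V$ *$t$-thick* if each $x$-fibre has at least $t_x$ points. The *weight* of $G\subseteq D$ is

$$w(G)=\sum_{x\in G}\frac1{t_x},$$

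and we write $w=w(D)$. Thick tables are the witnesses for several learning dimensions. The constant profile $t_x=\ell+1$ defines the $\ell$-DS dimension of list learning [2], and non-constant profiles occur in the bandit DS dimension (see [5, §5.3]).

**What is left open.** The paper [6] proves that pseudo-cubes on at most two coordinates carry even certificates, and gives a 24-point pseudo-cube on three coordinates that does not. The positive half compares the number of points with the number of fibres. Its general form [6, Remark 4.3] produces a certificate for every $t$-thick table with $w\le1$.

The count is silent when $w>1$. The counterexamples of [6] and [7] say little about this range, because both have two-point fibres in all three directions. They do not decide, for instance, whether the profile $(2,3,3)$ or the profile $(3,3,3,3)$ forces a certificate. Nor do they say how much parity dimension a thick table can lose once the certificate on all of $D$ is gone.

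**Results.** The first theorem says that the count already detects every profile that forces a certificate.

**Theorem 1.1** (Theorem 5.1). *Every $t$-thick pseudo-cube, over every label set, carries an even certificate if and only if $w\le1$.*

On three coordinates the exceptional profiles are therefore, up to order, the Platonic triples $(2,2,n)$, $(2,3,3)$, $(2,3,4)$ and $(2,3,5)$. On $d\ge3$ coordinates, fibres of size at least $d$ force a certificate, and fibres of size at least $d-1$ do not.

Let $p(t)$ be the least parity dimension of a $t$-thick pseudo-cube, over all label sets.

**Theorem 1.2** (Theorem 7.2). *For every profile,*

$$d+1-\lceil w\rceil\ \le\ p(t)\ \le\ d+2-\lceil w\rceil .$$

*The lower bound is attained in each of the following cases:*

1. *$w\le2$;*
2. *$\lceil w\rceil-w\le\frac12$;*
3. *of any two entries of $t$, one divides the other (for example, all are equal);*
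4. *$d\le6$.*

The lower bound is the density bound of [7, 10] with strictness added. The contribution here is the construction. We do not know whether the value $d+2-\lceil w\rceil$ ever occurs (Remark 7.4).

The construction starts from a large table with no certificate, whose fibres are big enough except along a small border. We then glue finitely many copies so that each undersized fibre merges with a full fibre of another copy. Merging two fibres replaces two equations by their sum, and this could create a certificate. We prevent it by choosing the full fibre so that its equation follows from the other equations of its own copy.

**Organisation.** §2 sets up notation and proves the lower bound. §3 builds the tables with a small border, and §4 gives the operations that close them up. §5 proves Theorem 1.1. §6 shows that each block of coordinates of weight at least one can be made to cost one dimension, provided the total weight exceeds the number of blocks. §7 deduces Theorem 1.2. §8 discusses earlier work and §9 records what the proofs depend on.

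## 2. Preliminaries

A *table* on $D$ is a finite nonempty set $X\subseteq\mathcal Y^D$. A *pattern* on $S\subseteq D$ is an element of $\mathcal Y^S$, and $X|_S$ is the trace of $X$ on $S$. We write $S-x$ for $S\setminus\{x\}$. Vectors on $X$ take values in $\mathbb F_2$ and are extended by zero outside $X$. For a vector $\eta$ and a pattern $F$ on $S$, put

$$\eta[F]=\sum_{v:\ v|_S=F}\eta(v).$$

**Definition 2.1.** An *$x$-ridge* of $X$ is an element of $X|_{D-x}$; its fibre is the set of points of $X$ extending it. The ridge and its fibre are *full* if the fibre has at least $t_x$ points, and *short* otherwise. A vector $\eta$ is *closed* if $\eta[F]=0$ for every ridge $F$. The table is *acyclic* if its only closed vector is zero.

Thus an even certificate is a nonzero closed vector, and a table is thick when all its ridges are full. Thickness on a subset of $D$ refers to the restricted profile. A certificate for a subset of $X$ extends by zero to $X$. Hence [7, Definition 3.2] makes $\mathrm{ParDim}(X)$ the largest $|T|$ for which $X|_T$ is not acyclic.

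**Lemma 2.2.** *(a) $\mathrm{ParDim}(X)\le k$ if and only if $X|_T$ is acyclic whenever $|T|=k+1$.*

*(b) For tables on disjoint sets of coordinates, $\mathrm{ParDim}(X\times X')\le\mathrm{ParDim}(X)+\mathrm{ParDim}(X')$.*

*(c) Let $\rho$ act on patterns by a map of labels at each coordinate. If $\eta$ is closed, so is its image $\rho_*\eta$, obtained by summing over preimages.*

*Proof.* Take a certificate on $T$ and a subset $S\subseteq T$. Fix the coordinates in $T\setminus S$ at their values in some point of the support. What remains is a certificate on $S$. This gives (a) and (b). For (c), each fibre sum of $\rho_*\eta$ is a sum of fibre sums of $\eta$. ☐

The next proof is the basis count of Pabbaraju [10], in the $\mathbb F_2$ form used by Li [7]. Keeping the constant function in the basis makes the inequality strict.

**Proposition 2.3.** *Every $t$-thick table $V$ satisfies $\mathrm{ParDim}(V)>d-w$. Equivalently, $p(t)\ge d+1-\lceil w\rceil$.*

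*Proof.* Let $k=\mathrm{ParDim}(V)$. The functions depending on at most $k$ coordinates span $\mathbb F_2^V$. Indeed, suppose $\eta\ne0$ is orthogonal to all of them, and take a minimal $T$ on which $F\mapsto\eta[F]$ is nonzero. Then $|T|>k$, and this function is a certificate for $V|_T$, which is impossible.

Choose a basis of such functions containing the constant $1$. Assign to each member a set of at most $k$ coordinates that determines it, with $\emptyset$ assigned to $1$. The members whose set omits $x$ are constant on $x$-fibres, so there are at most $|V|/t_x$ of them. Summing over $x$ gives

$$0<|V|(d-w)\le k(|V|-1).$$

Hence $k>d-w$. ☐

## 3. Acyclic tables with a small border

From now on $n$ is a large integer, and implied constants depend only on the profile. The following table is a partite variant of the sum complexes of Linial, Meshulam and Rosenthal [8].

**Lemma 3.1.** *Let $G$ be a set of $g$ coordinates with $w(G)\ge1$, so that $g\ge2$. For large $n$ there is an acyclic table $P$ on $G$, with subsets $\partial P$ (the border) and $P^\circ$ (the core), such that:*

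1. *every $x$-fibre has at most $t_x$ points, and every fibre meeting $P\setminus\partial P$ is full;*
2. *$|\partial P|=O(n^{g-2})$ and $|P^\circ|=\Omega(n^{g-1})$;*
3. *a core point and a border point agree in at most $g-2$ coordinates;*
4. *for nonempty $R\subseteq G$, a pattern on $G\setminus R$ has $O(n^{|R|-1})$ extensions in $P$.*

*Proof.* Let $A=\prod_{x\in G}\{1,\dots,t_x\}$. Assign distinct powers of two $\varphi(a)$ to the elements $a\in A$, and let $\Phi$ be the largest of them. Put

$$P=\Big\{(a,u)\in A\times\mathbb Z^G:\ \sum_{x\in G}u_x=\varphi(a),\ \ \|u\|_\infty\le n\Big\},$$

where the label of $(a,u)$ at $x$ is $(a_x,u_x)$. Define the border by $\|u\|_\infty>n-\Phi$ and the core by $\|u\|_\infty\le n/2$. Take $n\ge4\Phi$.

Along an $x$-fibre, the choice of $a_x$ determines $u_x$, and changing $a_x$ moves $u_x$ by less than $\Phi$. This gives (1) and (3). Given $a$, any $g-1$ entries of $u$ determine the last one. This gives (4) and the bound on the border. Any $g-1$ entries of absolute value at most $n/(4g)$ extend to a core point, which completes (2).

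It remains to prove acyclicity. Let $\eta$ be closed, and form the Laurent polynomials

$$h_a=\sum_u\eta(a,u)\prod_{x\in G}\xi_x^{u_x}\ \in\ \mathbb F_2[\xi_x^{\pm1}:x\in G]\qquad(a\in A).$$

Call an $x$-fibre of the grid $A$ a *line* of direction $x$. Each such line $L$ satisfies

$$\sum_{a\in L}\xi_x^{-\varphi(a)}h_a=0. \tag{3.1}$$

To see this, note that the term coming from $(a,u)$ has exponent $u_y$ at each $y\ne x$, and exponent $-\sum_{y\ne x}u_y$ at $x$. So every coefficient on the left is an $x$-fibre sum of $\eta$.

A set $A'\subseteq A$ meets at least $\sum_x|A'|/t_x\ge|A'|$ lines. By Hall's marriage theorem we can choose distinct lines, one through each element of $A$. The equations (3.1) for these lines form a square system in the unknowns $h_a$.

Its determinant is a nonempty sum of monomials, one for each bijection $\lambda$ from $A$ to the chosen lines with $a\in\lambda(a)$ for all $a$. In the monomial of $\lambda$, the exponent of $\xi_x$ is

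$$-\sum_{a:\ \lambda(a)\text{ has direction }x}\varphi(a).$$

By uniqueness of binary expansions, the monomial determines the direction of every $\lambda(a)$, and hence determines $\lambda$. So no monomials cancel and the determinant is nonzero. The Laurent ring is a domain, so every $h_a$ vanishes and $\eta=0$. ☐

## 4. Attaching and gluing

A *copy* of a table is its image under injective relabellings of the individual coordinates.

**Lemma 4.1.** *Let $D=D'\sqcup D''$, where $D'$ may be empty. Suppose a table $X$ on $D$ contains $P\times\{y\}$, with $P$ a table on $D'$ and $y$ a pattern on $D''$. Let $Q\ni y$ be a table on $D''$ in which, at each $x\in D''$, every label other than $y_x$ is* fresh, *meaning that it does not occur in $X$ at $x$. Then*

$$\mathrm{ParDim}\big(X\cup(P\times Q)\big)\le\max\{\mathrm{ParDim}(X),\ \mathrm{ParDim}(P\times Q)\}.$$

We call this *attaching* $P\times Q$ along $P\times\{y\}$. Every table on $D''$ has a copy that can serve as $Q$.

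*Proof.* Let $|T|$ exceed the maximum, and let $\eta$ be closed on the trace of the union on $T$. If $T\cap D''=\emptyset$, that trace is $X|_T$ and $\eta=0$.

Otherwise, let $\rho$ send each label occurring in $X$ at $x\in D''$ to $y_x$, and fix all other labels. It fixes $P\times Q$ pointwise and sends each point of $X$ to one of the form $(u,y)$. The vector $\rho_*\eta$ is closed by Lemma 2.2(c). A pattern of its support outside $(P\times Q)|_T$ would be alone in its fibre, within that support, in any direction of $T\cap D''$. So $\rho_*\eta$ is supported on $(P\times Q)|_T$ and must vanish.

A pattern with a fresh label has no preimage in the trace except itself. Hence $\eta$ vanishes on all such patterns. It is then supported on $X|_T$, so it is zero. ☐

Attachments let us move all short ridges into one direction.

**Lemma 4.2.** *Let $z\in D$. Let $X$ be a table on $D$ and $Q$ a thick table on $D-z$, both of parity dimension at most $k$. Let $B\subseteq X$ contain every point that lies in a short fibre. Then there is a table $X^+\supseteq X$ of parity dimension at most $k$ such that:*

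1. *$X^+$ has at most $|B||Q|$ short ridges, all of them $z$-ridges;*
2. *for each short ridge there is $b\in B$ such that, at every coordinate, its label is either that of $b$ or one not occurring there in $X$;*
3. *every fibre of $X$ that misses $B$ is also a fibre of $X^+$.*

*Proof.* For each $b\in B$ in turn, attach a copy of $\{b_z\}\times Q$ along the single point $b$. Lemmas 2.2(b) and 4.1 bound the parity dimension.

Every point of an attached copy, including $b$, has full fibres in all directions other than $z$. So every short ridge is a $z$-ridge of an attached copy, which gives (1) and (2). If a point of the copy at $b$ extends a ridge of $X$, then that ridge has no fresh label and is a ridge of $b$. This gives (3). ☐

Now suppose a table $X$ has $2N$ distinct marked $z$-ridges: *exits* $o_1,\dots,o_N$ and *entrances* $i_1,\dots,i_N$. Call a nonempty set $S\subseteq D-z$ *separating* if, on $S$, each entrance differs from every other entrance and from every exit. Two exits may agree on $S$. The set $D-z$ is separating, and so is any subset of $D-z$ containing a separating set.

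The next lemma identifies every exit with an entrance, using finitely many copies of $X$. It creates no unintended coincidences on separating sets or on sets containing $z$.

**Lemma 4.3.** *There are a finite nonempty set $\mathcal I$, permutations $\pi_1,\dots,\pi_N$ of $\mathcal I$, and copies $X^\alpha$ of $X$ for $\alpha\in\mathcal I$, with the following properties. Write $F^\alpha$ for the image of a pattern $F$ in the copy $\alpha$.*

1. *$o_s^\alpha=i_s^{\pi_s\alpha}$ for all $s$ and $\alpha$.*
2. *Suppose $F,F'\in X|_S$ and $F^\alpha=F'^{\alpha'}$. Then $(\alpha,F)=(\alpha',F')$ provided that either $z\in S$, or $S$ is separating and neither $F$ nor $F'$ is the restriction of an entrance.*

*If every short ridge of $X$ is an exit and every entrance is full, then $V=\bigcup_\alpha X^\alpha$ is thick.*

*Proof.* Let $Y_x$ be the set of labels of $X$ at $x$, and let $\Gamma=\prod_x\mathrm{Sym}(Y_x)$ act on patterns. Choose $\tau_s\in\Gamma$ with $\tau_s(i_s)=o_s$. Form a directed multigraph on $\Gamma$ with edge set $E=\Gamma\times\{1,\dots,N\}$. The edge $(\sigma,s)$ runs from $\sigma$ to $\sigma\tau_s$ and *carries* the pattern

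$$\sigma(o_s)=\sigma\tau_s(i_s).$$

There are no loops, since $i_s\ne o_s$.

Identify $\mathbb F_2^E$ with the set of subsets of $E$, and put

$$\mathcal I=\Gamma\times\mathbb F_2^E,\qquad \pi_s(\sigma,\gamma)=\big(\sigma\tau_s,\ \gamma+\{(\sigma,s)\}\big).$$

Join $\alpha=(\sigma,\gamma)$ to $\pi_s\alpha$ by an undirected edge carrying the same pattern as $(\sigma,s)$. Let $[\alpha]_{x,y}$ be the component of $\alpha$ in the subgraph of edges whose pattern has label $y$ at $x$. No carried pattern has a label at $z$, so $[\alpha]_{z,y}=\{\alpha\}$. Define the copy $\alpha=(\sigma,\gamma)$ by the relabelling

$$y\ \longmapsto\ \big(\sigma_x(y),\ [\alpha]_{x,\sigma_x(y)}\big)\qquad\text{at the coordinate }x.$$

The edge from $\alpha$ to $\pi_s\alpha$ gives (1). A label at $z$ determines its copy, which gives (2) when $z\in S$.

For the other case of (2), write $\alpha=(\sigma,\gamma)$ and $\alpha'=(\sigma',\gamma')$, and put $H=\sigma F=\sigma'F'$. For each $x\in S$ there is a path from $\alpha$ to $\alpha'$ along edges with label $H(x)$ at $x$. Hence every edge in $\gamma+\gamma'$ carries an extension of $H$. Moreover, the vertices of odd degree in $\gamma+\gamma'$ are $\sigma$ and $\sigma'$ if these differ, and there are none otherwise.

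Suppose $\gamma+\gamma'$ contains an edge, with index $s$ and head $\sigma''$. Then $\sigma''(i_s)|_S=H$. Any other edge at $\sigma''$ carries the image under $\sigma''$ of another entrance or of an exit. Since $S$ is separating, that image does not extend $H$. So $\sigma''$ has degree one in $\gamma+\gamma'$, and equals $\sigma$ or $\sigma'$. This makes $F$ or $F'$ equal to $i_s|_S$, contrary to hypothesis. Therefore $\gamma=\gamma'$, whence $\sigma=\sigma'$ and $F=F'$.

Finally, under the last hypothesis, (1) shows that every ridge of $V$ is full in at least one copy. ☐

We record what closedness means in the glued table. Let $\eta$ be closed on $V|_T$. Write it, in any way, as the sum over $\alpha$ of the images in $X^\alpha|_T$ of vectors $\eta_\alpha$ on $X|_T$. Let $x\in T$ and let $F$ be a pattern on $T-x$. Lemma 4.3(2) gives

$$\eta_\alpha[F]=0\qquad\text{if }z\in T-x. \tag{4.1}$$

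If $T-x$ is separating and $F$ is not the restriction of an entrance, then

$$\eta_\alpha[F]=\sum_{s:\ o_s|_{T-x}=F}\eta_{\pi_s\alpha}\big[i_s|_{T-x}\big]. \tag{4.2}$$

Indeed, by Lemma 4.3(1) the entrance pattern $i_s|_{T-x}$ of a copy $\beta$ equals the exit pattern $o_s|_{T-x}$ of the copy $\pi_s^{-1}\beta$. By Lemma 4.3(2), the terms of (4.2) therefore list every occurrence of $F^\alpha$ among the copies, and (4.2) says that $\eta[F^\alpha]=0$.

## 5. Above weight one no certificate is forced

**Theorem 5.1.** *An acyclic $t$-thick table on $D$ exists if and only if $w>1$.*

*Proof.* If $w\le1$, Proposition 2.3 gives every thick table parity dimension $d$, so none is acyclic.

Let $w>1$, and take $P$ from Lemma 3.1 with $G=D$. Call a ridge *inner* if its fibre misses $\partial P$. Inner ridges are full. There are at least $|P|/t_x$ ridges in direction $x$, so the number of inner ridges is at least $w|P|-d|\partial P|$.

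Choose a family $\mathcal B$ of inner ridges whose linear forms $\eta\mapsto\eta[F]$ are a basis for the span of all inner forms. Then $|\mathcal B|\le|P|$. Call the other inner ridges *spare*. Their number is at least

$$(w-1)|P|-d|\partial P|=\Omega(n^{d-1}).$$

Choose a direction $z$ containing at least a $1/d$ fraction of the spare ridges.

Apply Lemma 4.2 to $P$, with $k=d-1$, $B=\partial P$ and $Q=\prod_{x\ne z}\{1,\dots,t_x\}$. The result is an acyclic table $X$ with $O(n^{d-2})$ short ridges, all in direction $z$. Inner fibres are unchanged, so on $X$ each spare form is still a combination of the forms of $\mathcal B$.

Take the short ridges as exits, and an equal number of spare $z$-ridges as entrances. There are enough of these when $n$ is large. Lemma 4.3 produces a thick table $V$.

Let $\eta$ be closed on $V$, and use (4.1) and (4.2) with $T=D$. They give $\eta_\alpha[F]=0$ for every ridge $F$ that is neither an exit nor an entrance. This includes every ridge in $\mathcal B$. Hence every $\eta_\alpha$ has sum zero at every entrance, and then by (4.2) at every exit. So each $\eta_\alpha$ is closed on the acyclic table $X$, and $\eta=0$. ☐

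## 6. One dimension for each block

If $D$ splits into $m$ blocks of weight greater than one, a product of the tables of §5 has parity dimension at most $d-m$. A block of weight exactly one has no acyclic thick table, so products cannot use it. The next theorem shows that a single block with excess weight suffices for all the others.

**Theorem 6.1.** *Suppose $D$ is partitioned into $m\ge1$ blocks, each of weight at least one, and $w>m$. Then some $t$-thick table on $D$ has parity dimension at most $d-m$.*

*Proof.* We use induction on $m$, for all profiles at once. The case $m=1$ is Theorem 5.1. Let $m=r+1\ge2$, and name the blocks $G_0,\dots,G_r$ so that $w(G_0)>1$. Write $g_j=|G_j|$, and note that $g_0\ge3$. Put $[r]=\{1,\dots,r\}$ and

$$C=G_1\cup\dots\cup G_r,\qquad \kappa=\sum_{j=1}^r(g_j-1),\qquad k=d-m=\kappa+g_0-1.$$

Thus $|C|=\kappa+r$. Fix $z\in G_0$.

The induction hypothesis supplies two kinds of thick table.

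- For each proper subset $J$ of $[r]$, there is a thick table $Q_J$ on $D_J=G_0\cup\bigcup_{j\in J}G_j$ with $\mathrm{ParDim}(Q_J)\le|D_J|-|J|-1$.
- There is a thick table $Q_*$ on $D-z$ with $\mathrm{ParDim}(Q_*)\le d-1-r=k$. Here the $r$ blocks are $(G_0-z)\cup G_1,\ G_2,\dots,G_r$.

Fix these tables before choosing $n$. For $j\in[r]$, let $P_j$ be the table of Lemma 3.1 on $G_j$. It has parity dimension at most $g_j-1$.

*Step 1: a table with few short ridges.* For a proper subset $J$ of $[r]$, a *$J$-piece* is a table $\prod_{j\in[r]\setminus J}P_j\times Q$, where $Q$ is a copy of $Q_J$. By Lemma 2.2(b), every piece has parity dimension at most $k$.

Start with the $\emptyset$-piece $P_1\times\dots\times P_r\times Q_\emptyset$ and an empty set $B$. Process each piece once, as follows. For a $J$-piece with last factor $Q$, run through all $j\in[r]\setminus J$, $b\in\partial P_j$ and $q\in Q$, and put $J'=J\cup\{j\}$.

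- If $J'\ne[r]$, attach a $J'$-piece along $\prod_{l\in[r]\setminus J'}P_l\times\{(b,q)\}$.
- If $J'=[r]$, put the point $(b,q)$ into $B$.

The process stops because $|J|$ increases. By Lemma 4.1, the resulting table has parity dimension at most $k$. By induction on $|J|$, the number of $J$-pieces is $O(\prod_{j\in J}n^{g_j-2})$. Hence $|B|=O(n^{\kappa-r})$.

Every point $v\notin B$ has all its fibres full. To check this, let $v$ lie in a $J$-piece. Its fibres in the directions of $D_J$ are full within that piece. For $j\in[r]\setminus J$, the same holds in the directions of $G_j$ unless the $P_j$-component of $v$ is a border point. In that case $v$ also lies in a $(J\cup\{j\})$-piece, where those fibres are full.

Now apply Lemma 4.2 with $B$ and $Q_*$. We obtain a table $X$ with $\mathrm{ParDim}(X)\le k$ and $O(n^{\kappa-r})$ short ridges, all in direction $z$. These are the exits.

*Step 2: entrances.* For each exit and each $j\in[r]$, there is $b\in\partial P_j$ with the following property: at every coordinate of $G_j$, the label of the exit is either that of $b$ or one not occurring there in $P_j$. Indeed, this holds for the new piece, or the new member of $B$, when $j$ is added to $J$. Each later attachment uses on $G_j$ only fresh labels and labels of the pattern along which it is attached.

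By Lemma 3.1(3), an exit therefore agrees with any point of $K=P_1^\circ\times\dots\times P_r^\circ$ in at most $\sum_{j=1}^r(g_j-2)=\kappa-r<\kappa$ coordinates of $C$.

We have $|K|=\Omega(n^\kappa)$. Two points of $K$ that agree in at least $\kappa$ coordinates agree off some $r$-element subset of $C$. By Lemma 3.1(4), each point does so with only $O(n^{r-1})$ others. Greedy selection gives $\Omega(n^{\kappa-r+1})$ points of $K$, any two of which agree in fewer than $\kappa$ coordinates.

For large $n$ this exceeds the number of exits. Keep as many selected points as there are exits, extend each by a fixed point of $Q_\emptyset$, and take the resulting $z$-ridges as entrances. They are full because $Q_\emptyset$ is thick. By construction,

$$\text{every }S\subseteq D-z\text{ with }|S\cap C|\ge\kappa\text{ is separating.} \tag{6.1}$$

Let $V$ be the thick table given by Lemma 4.3.

*Step 3: a convenient direction.* Let $|T|=k+1$. By Lemma 2.2(a) it remains to show that $V|_T$ is acyclic. Note that

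$$|T\cap C|=\kappa+|G_0\setminus T|.$$

Choose $c\in T\cap(G_0-z)$ if this set is nonempty, and choose $c\in T\cap C$ otherwise. We claim that

$$T\setminus\{c,x\}\text{ is separating whenever }x\in T-c\text{ and }z\notin T-x. \tag{6.2}$$

If $c\in C$, then $T$ misses $G_0-z$, so $|T\cap C|\ge\kappa+2$. If $c\in G_0$ and $x=z$, no coordinate of $C$ is removed. If $c\in G_0$ and $z\notin T$, then $|T\cap C|\ge\kappa+1$ and at most one coordinate of $C$ is removed. In each case (6.1) applies.

It follows that for every $x\in T$, including $x=c$, the set $T-x$ either contains $z$ or is separating. So (4.1) and (4.2) cover every direction.

*Step 4: closed vectors vanish.* Let $\eta$ be closed on $V|_T$, and decompose it into vectors $\eta_\alpha$ as in §4. We first arrange that

$$\eta_\alpha[F]=0\quad\text{for every }\alpha\text{ and every pattern }F\text{ on }T-c. \tag{6.3}$$

If $z\in T$, this is (4.1). Suppose $z\notin T$. Whenever $\eta_{\pi_s\alpha}[i_s|_{T-c}]=1$, add $1$ to $\eta_{\pi_s\alpha}$ at $i_s|_T$ and add $1$ to $\eta_\alpha$ at $o_s|_T$. This leaves $\eta$ unchanged, by Lemma 4.3(1). It changes no other entrance sum in direction $c$, because $T-c$ is separating. After these moves all entrance sums in direction $c$ vanish, and (4.2) gives (6.3).

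Now let $x\in T-c$. If $z\in T-x$, the $x$-fibre sums of every $\eta_\alpha$ vanish by (4.1). Otherwise fix $s$ and put $H=i_s|_{T\setminus\{c,x\}}$. Computing $\eta_\alpha[H]$ in two ways gives

$$\sum_{\substack{F\text{ on }T-x\\ F\text{ extends }H}}\eta_\alpha[F]\ =\ \sum_{\substack{F\text{ on }T-c\\ F\text{ extends }H}}\eta_\alpha[F]\ =\ 0 .$$

By (6.2), the only pattern in the left sum that is the restriction of an entrance or an exit is $i_s|_{T-x}$. All other terms vanish by (4.2). Hence $\eta_\alpha[i_s|_{T-x}]=0$ for all $\alpha$ and $s$. Applying (4.2) again, every $x$-fibre sum of every $\eta_\alpha$ vanishes.

Each $\eta_\alpha$ is therefore closed on $X|_T$. Since $\mathrm{ParDim}(X)\le k$, each is zero, and so is $\eta$. ☐

## 7. The least parity dimension

To apply Theorem 6.1 we must find blocks, which is a covering problem for unit fractions. The following lemma is a covering counterpart of Sándor's packing bound [11].

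**Lemma 7.1.** *Let $m\ge0$ be an integer. A finite list of unit fractions with sum at least $m+\frac12$ contains $m$ disjoint sublists, each with sum at least one.*

*Proof.* Use induction on $m$, the case $m=0$ being empty. Whenever an even denominator $2a$ occurs twice, merge the two terms into $1/a$. It suffices to treat the merged list. If some sublist has sum exactly one, remove it and use the induction hypothesis. So we may assume that each even denominator occurs at most once, and each odd denominator $a$ at most $a-1$ times.

For $j=1,\dots,m$, put the terms with denominator $2j-1$ or $2j$ into bin $j$. That bin has sum at most

$$\frac{2j-2}{2j-1}+\frac1{2j}<1.$$

The remaining terms are at most $1/(2m+1)$. Add them one at a time to bins whose sum is still below one. Every bin stays below $1+1/(2m+1)$, so together the bins hold less than $m+\frac12$. The terms therefore cannot run out, and every bin reaches one. ☐

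**Theorem 7.2.** *Every profile satisfies $d+1-\lceil w\rceil\le p(t)\le d+2-\lceil w\rceil$. The lower bound is attained if (1) $w\le2$, or (2) $\lceil w\rceil-w\le\frac12$, or (3) the entries of $t$ form a chain under divisibility, or (4) $d\le6$.*

*Proof.* The lower bound is Proposition 2.3. The full grid $\prod_x\{1,\dots,t_x\}$ shows that $p(t)\le d$. If $1\le m<w$ and $D$ contains $m$ disjoint sets of weight at least one, add the unused coordinates to one of these sets. Theorem 6.1 then gives $p(t)\le d-m$.

For the upper bound take $m=\lceil w\rceil-2$. If $m\le0$, the grid suffices. Otherwise $w>m+1$, and Lemma 7.1 supplies the sets.

For the four cases take $m=\lceil w\rceil-1$, and assume $m\ge1$, since the grid handles $m=0$.

1. Here $m=1$, and $D$ itself is the required set.
2. Here $w\ge m+\frac12$, so Lemma 7.1 applies.
3. Fill the sets in order of increasing $t_x$. The weight of an unfinished set is a multiple of the next term $1/t_x$, so each set reaches weight exactly one. Since $w>m$, at least $m$ sets are completed.
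4. By (1) we may assume $2<w\le3$, so $m=2$. The profile contains two 2s or three 3s, since otherwise $w\le\frac12+\frac23+\frac34<2$. Those coordinates have weight one, and the others have weight greater than one. ☐

The $\ell$-DS dimension of a class is the largest number of coordinates on which its trace contains a table whose fibres all have more than $\ell$ points [2].

**Corollary 7.3.** *Let $\ell,d\ge1$. Over unrestricted label sets, the least parity dimension of a class of $\ell$-DS dimension $d$ is*

$$d+1-\Big\lceil\frac d{\ell+1}\Big\rceil .$$

*Proof.* Such a class has a trace containing a thick table for the constant profile $\ell+1$ on $d$ coordinates, and its parity dimension is at least that of the table. Conversely, every such table is a class of $\ell$-DS dimension $d$. Apply case (3) of Theorem 7.2. ☐

*Remark* 7.4 (What remains). Blocks cannot always be found. The profile $(2,3,3,4,5,5,5)$ has weight $121/60$. No sublist has weight $60/60$ or $61/60$, so it does not split into two blocks of weight at least one. Theorem 7.2 gives $p(t)\in\{5,6\}$ for this profile, and we do not know which value is correct. We also do not determine the least parity dimension when the size of the label set is fixed in advance.

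## 8. Relation to earlier work

Parity dimension and its first separation from DS dimension are due to Li [7]. The closest work is [6]. Its Theorem 4.1 and Remark 4.3 give the positive direction of Theorem 1.1, and its 24-point table is an explicit witness for the negative direction at the profile $(2,2,2)$. The tables built here are far larger, and we make no claim about minimum size. The linear-algebraic bound on density comes from Pabbaraju [10] and Li [7].

A table is the set of facets of a $d$-partite simplicial complex, and an even certificate is a nonzero top-dimensional cycle over $\mathbb F_2$. Theorem 1.1 thus determines which minimum ridge degrees force top homology in such a complex. The classical example of an acyclic complex without free edges is Zeeman's dunce hat [12].

Defining facets by a sum condition, and studying cycles through a transformed boundary matrix, are ideas of Linial, Meshulam and Rosenthal [8]. On a prime number of vertices their complexes are rationally acyclic, but they have free faces and may have homology over $\mathbb F_2$. Linial and Peled [9] give random complexes in which every ridge is covered and the top homology is small. Neither paper prescribes minimum ridge degrees together with exact acyclicity. The mod-2 covering graph in Lemma 4.3 is a standard device, and gluing group-indexed copies along marked faces is in the spirit of Davis's reflection construction [4].

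## 9. Verification

The proofs above are given in full and use no computer search. They have not been formalised in a proof assistant. Apart from elementary linear algebra, the only theorem used without proof is Hall's marriage theorem, in Lemma 3.1: a finite family of sets has distinct representatives if every subfamily covers at least as many elements as it has members. In particular, the arguments depend neither on the finite witnesses of [6, 7] nor on the rollout theorem of [7].
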